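# A short semantic proof of the representation theorem for impredicative universe levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universe levels in impredicative type theory are built from variables, zero, a successor, a maximum and an impredicative maximum. Géran proved that, over the natural numbers, every level is equivalent to the maximum of a unique finite set of pairwise incomparable sublevels. We give a short proof of this theorem that never transforms the level. One induction finds, at each valuation where the level is positive, a sublevel that touches it from below. One test valuation then settles both the order on sublevels and the uniqueness. The proof also computes the representation from finitely many values of the level.

## 1 Introduction

A proof assistant with universe polymorphism has to recognize when two expressions denote the same universe. So does a logical framework into which its proofs are translated. When the lowest universe is impredicative, as in Coq and Lean, this is delicate, because the level of a product depends on whether the level of its codomain is zero. Géran [6, 7] solved the problem with a canonical representation of levels. Our goal is a simpler proof that this representation exists and is unique. We first recall the objects involved.

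#### Levels with variables

On $\mathbb N$, let $s(i)=i+1$, let $\operatorname{imax}(i,0)=0$, and let $\operatorname{imax}(i,j)=\max(i,j)$ when $j>0$. Fix a countable set $\mathcal X$ of variables.

**Definition 1 (Levels).** Levels are generated by
$$t ::= x \mid 0 \mid s(t) \mid \max(t,t) \mid \operatorname{imax}(t,t)\qquad (x\in\mathcal X).$$
The set of variables occurring in $t$ is $\operatorname{Var}(t)$. Under a *valuation* $\sigma\colon\mathcal X\to\mathbb N$, a level $t$ has a value $[\![t]\!]_\sigma\in\mathbb N$, obtained by reading each symbol as the operation of the same name.

We write $t\leqslant_{\mathcal L}t'$, and say that $t$ is *below* $t'$, when $[\![t]\!]_\sigma\leqslant[\![t']\!]_\sigma$ for every $\sigma$. We write $t=_{\mathcal L}t'$ when the values always agree. The same notation applies to the expressions introduced next.

#### Sublevels

A valuation is *positive on* $E\subseteq\mathcal X$ if it sends no element of $E$ to $0$.

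**Definition 2 (Sublevels [6]).** A sublevel is an expression $\mathcal A(E,x,S)$ with $x\in E$ and $S\in\mathbb N$, or an expression $\mathcal B(E,S)$ with $S\in\mathbb N\setminus\{0\}$. Here $E$ is a finite set of variables, called the *guard*. If $\sigma$ is positive on $E$, their values are $\sigma(x)+S$ and $S$ respectively. Otherwise both have value $0$.

For a finite set $U$ of sublevels, $\max U$ is evaluated pointwise, with $\max\emptyset=0$.

**Definition 3 (Minimal representation [6]).** A minimal representation of $t$ is a finite set $U$ of sublevels, pairwise incomparable for $\leqslant_{\mathcal L}$, such that $t=_{\mathcal L}\max U$.

The main theorem of [6], its Theorem 35, is that every level has exactly one minimal representation. The printed statement leaves incomparability implicit. The condition is necessary, since $\mathcal B(\{x\},1)$ can be added to the representation $\{\mathcal A(\{x\},x,0)\}$ of $x$ without changing any value. It is explicit in [3, Theorem 1].

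#### Related work

Without $\operatorname{imax}$, a level is a maximum of a constant and of shifted variables. This normal form appears in a draft of Voevodsky [8] and underlies the encodings of Genestier [5] and Blanqui [2]. With $\operatorname{imax}$, Carneiro [4] decides inequalities by splitting on whether a variable is zero or a successor. Our decision to fix the set of positive variables is related to that case split.

The closest work is Géran's [6]. There, existence is obtained by transforming the level. Six identities lead through two intermediate grammars to nested $\operatorname{imax}$ terms, which are expanded into guarded terms and then adjusted (Propositions 11 to 24). Uniqueness rests on a comparison theorem with four cases (Theorem 29). It is then proved twice, the shorter proof using an independence lemma with seven cases (Lemma 36).

Section 4 of [6] also describes $s$, $\max$ and $\operatorname{imax}$ as operations on sets of sublevels, and Blanqui and Vaishnav [3] implement such operations in their encoding of Lean. This offers a second route to existence. On that route one must find and verify a formula for each operation, including one that merges guards over all pairs of sublevels for $\operatorname{imax}$.

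The theorem was later published in [7]. Our detailed comparison and all statement numbers refer to [6]; for [7] we rely on its abstract and on the account in [3].

#### Contribution and outline

Our proof consists of two lemmas.

- **Existence** is proved one valuation at a time (Lemma 5). A single guard serves for the whole induction, and under that guard the case of $\operatorname{imax}$ reduces to the case of $\max$. We need no distributive law, intermediate grammar or operation on sets of sublevels.
- **Uniqueness** comes from treating the number $1$ like a variable, which gives the two kinds of sublevels a single shape. One computation (Lemma 8) then replaces both the comparison theorem and the independence lemma.

The sublevels and the theorem are Géran's, and our test valuations are the ones used for his independence lemma. The final step is the classical argument for the uniqueness of an irredundant join of join-prime elements, familiar from Birkhoff's work [1]. We use no result from these papers. We do not revisit the rewrite system of [6], or its confluence and termination.

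Section 2 writes a level as a maximum of sublevels. Section 3 completes the proof. Section 4, on which the proof does not depend, shows how to compute the representation.

## 2 Levels as maxima of sublevels

### 2.1 One shape for all sublevels

The side conditions $x\in E$ and $S>0$ have the same effect: they make a sublevel positive whenever the valuation is positive on its guard. The following notation merges them.

**Definition 4.** Let $\mathbf 1$ be a symbol outside $\mathcal X$, and extend every valuation by $\sigma(\mathbf 1)=1$. Write
$$\langle E,x,k\rangle=\mathcal A(E,x,k),\qquad \langle E,\mathbf 1,k\rangle=\mathcal B(E,k+1).$$

The sublevels are thus exactly the triples $\langle E,a,k\rangle$ with $E$ finite, $a\in E\cup\{\mathbf 1\}$ and $k\in\mathbb N$. We call $k$ the *offset*. We have
$$[\![\langle E,a,k\rangle]\!]_\sigma=\begin{cases}\sigma(a)+k\ \geqslant 1&\text{if $\sigma$ is positive on $E$,}\\ 0&\text{otherwise.}\end{cases}$$
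In particular, to check that a sublevel is below some expression, it suffices to consider the valuations that are positive on its guard.

### 2.2 Touching a level from below

A convex function can be recovered from the affine functions that touch it from below. Sublevels play the same role for levels.

**Lemma 5 (Contact).** Let $X$ be a finite set of variables, $\sigma$ a valuation, and $E=\{x\in X\mid\sigma(x)>0\}$. For every level $t$ with $\operatorname{Var}(t)\subseteq X$ and $[\![t]\!]_\sigma>0$, there is a sublevel $u$ with guard $E$ such that
$$u\leqslant_{\mathcal L}t\qquad\text{and}\qquad[\![u]\!]_\sigma=[\![t]\!]_\sigma .$$

*Proof.* We use induction on $t$, which cannot be $0$. Only the valuations positive on $E$ matter, and $\sigma$ is one of them.

- If $t=x$, then $x\in E$. Take $\langle E,x,0\rangle$.
- Let $t=s(t')$. If $[\![t']\!]_\sigma=0$, take $\langle E,\mathbf 1,0\rangle$. Otherwise the induction hypothesis gives $\langle E,a,k\rangle$ for $t'$, and we take $\langle E,a,k+1\rangle$.
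- If $t=\max(t_1,t_2)$, choose $i$ with $[\![t_i]\!]_\sigma=[\![t]\!]_\sigma$ and take the sublevel given for $t_i$.
- If $t=\operatorname{imax}(t_1,t_2)$, then $[\![t_2]\!]_\sigma>0$, so some sublevel with guard $E$ is below $t_2$. Hence $t_2$ is positive at every valuation positive on $E$. At all these valuations $t$ agrees with $\max(t_1,t_2)$, and we conclude as in the previous case. ∎

Let $D(t)$ be the set of sublevels below $t$ whose guard is contained in $\operatorname{Var}(t)$. Let $h(t)$ be the value of $t$ when every variable is sent to $1$.

**Corollary 6.** For every level $t$, the set $D(t)$ is finite and $t=_{\mathcal L}\max D(t)$.

*Proof.* If $\langle E,a,k\rangle\leqslant_{\mathcal L}t$, then sending every variable to $1$ gives $1+k\leqslant h(t)$. So $D(t)$ is finite. Its elements are below $t$. By Lemma 5 with $X=\operatorname{Var}(t)$, one of them attains the value of $t$ wherever that value is positive. ∎

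## 3 The minimal representation

It remains to understand the order on sublevels. To test whether $\langle E,a,k\rangle$ is below another sublevel, we make $a$ large if it is a variable, and make everything else as small as the guard allows.

**Definition 7 (Test valuation).** For $a\in E\cup\{\mathbf 1\}$ and an integer $M\geqslant1$, define, for $y\in\mathcal X$,
$$\sigma^M_{E,a}(y)=\begin{cases}M&\text{if }y=a,\\ 1&\text{if }y\in E\setminus\{a\},\\ 0&\text{if }y\notin E.\end{cases}$$
As for every valuation, the value at $\mathbf 1$ is $1$.

**Lemma 8 (Test).** Let $u=\langle E,a,k\rangle$ and $v=\langle F,b,l\rangle$ be sublevels, let $M>l+1$, and let $\sigma=\sigma^M_{E,a}$. The following are equivalent:

1. $u\leqslant_{\mathcal L}v$;
2. $[\![u]\!]_\sigma\leqslant[\![v]\!]_\sigma$;
3. $F\subseteq E$, $\ a\in\{\mathbf 1,b\}$ and $k\leqslant l$.

*Proof.* Clearly (1) implies (2).

Assume (2). Since $[\![u]\!]_\sigma>0$, the valuation $\sigma$ is positive on $F$. So $F\subseteq E$ and $\sigma(a)+k\leqslant\sigma(b)+l$. If $b=a$, this gives (3). If $b\neq a$, then $\sigma(b)=1$, so $\sigma(a)+k\leqslant1+l<M$. This forces $a=\mathbf 1$, and then $k\leqslant l$.

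Assume (3), and let $\tau$ be positive on $E$. Then $\tau$ is positive on $F$, so $\tau(b)\geqslant1$. As $a\in\{\mathbf 1,b\}$, we get $\tau(a)+k\leqslant\tau(b)+l$. This proves (1). ∎

Condition (3) is antisymmetric in $u$ and $v$, so $\leqslant_{\mathcal L}$ is a partial order on sublevels. We can now prove the main theorem.

**Theorem 9 (Representation).** Every level $t$ has exactly one minimal representation, denoted $\operatorname{repr}(t)$. It is the set of maximal elements among all sublevels below $t$.

*Proof.* By Corollary 6, the maximal elements of the finite set $D(t)$ form a minimal representation of $t$.

Now let $U$ be any finite set of sublevels with $t=_{\mathcal L}\max U$. We claim that

$$\text{every sublevel below $t$ is below an element of $U$.}\tag{$*$}$$

Let $u=\langle E,a,k\rangle\leqslant_{\mathcal L}t$. Choose $M\geqslant 1$ with $M>l+1$ for every offset $l$ in $U$, and put $\sigma=\sigma^M_{E,a}$. Then $0<[\![u]\!]_\sigma\leqslant[\![t]\!]_\sigma=[\![v]\!]_\sigma$ for some $v\in U$, and Lemma 8 gives $u\leqslant_{\mathcal L}v$.

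The elements of $U$ are themselves below $t$. So, by $(*)$, the set $U$ and the set of all sublevels below $t$ have the same maximal elements. If $U$ is a minimal representation, all its elements are maximal in $U$. Hence $U$ is the set described in the statement. ∎

The proof of $(*)$ does not use that $t$ is a level. It therefore also gives the comparison of arbitrary representations, which is Theorem 37 of [6].

**Corollary 10.** For finite sets $U$ and $V$ of sublevels, $\max U\leqslant_{\mathcal L}\max V$ if and only if every element of $U$ is below an element of $V$.

**Remark 11.** Substituting levels into sublevels produces expressions $\mathcal A(G,t',S)$ and $\mathcal B(G,S)$, where $t'$ and the members of the finite set $G$ are themselves expressions. Their value is $0$ if some member of $G$ has value $0$, and otherwise $[\![t']\!]_\sigma+S$ and $S$ respectively. Theorem 9 remains true if these constructors are added to the grammar of levels.

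Only Lemma 5 needs a new case. If $\mathcal A(G,t',S)$ is positive at $\sigma$, so is every member of $G$. By the induction hypothesis, each member is then positive at all valuations positive on $E$. At those valuations the expression agrees with $s^S(t')$, and we apply the successor case $S$ times. Finally, $\mathcal B(G,S)$ has the same values as $\mathcal A(G,0,S)$.

## 4 Computing the representation by evaluation

The proof is effective: the representation can be read from the values of $t$ at test valuations.

**Proposition 12.** Let $t$ be a level and $M=h(t)+1$. For $E\subseteq\operatorname{Var}(t)$ and $a\in E\cup\{\mathbf 1\}$, put
$$c(E,a)=[\![t]\!]_\sigma-\sigma(a)\in\mathbb Z,\qquad\text{where }\sigma=\sigma^M_{E,a}.$$
Then $\operatorname{repr}(t)$ is the set of maximal elements among the sublevels $\langle E,a,c(E,a)\rangle$ with $c(E,a)\geqslant0$.

*Proof.* Let $u=\langle E,a,k\rangle$ with $E\subseteq\operatorname{Var}(t)$. The inequality $k\leqslant c(E,a)$ says that $[\![u]\!]_\sigma\leqslant[\![t]\!]_\sigma$, so it holds when $u\leqslant_{\mathcal L}t$.

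Conversely, suppose that it holds. Then $[\![t]\!]_\sigma$ is positive, so it equals $[\![v]\!]_\sigma$ for some $v\in D(t)$. The offset $l$ of $v$ satisfies $l+1\leqslant h(t)<M$, and Lemma 8 gives $u\leqslant_{\mathcal L}v\leqslant_{\mathcal L}t$.

Thus the listed sublevels belong to $D(t)$, and every element of $D(t)$ is below one of them. The two sets therefore have the same maximal elements. ∎

The maximal elements are selected with condition (3) of Lemma 8. For a level with $n$ variables, this takes $(n+2)2^{n-1}$ evaluations, so we claim no gain in speed over rewriting.

**Example 13.** Let $t=s(\operatorname{imax}(y,x))$. Then $h(t)=2$ and $M=3$.

| $E$ | $\emptyset$ | $\{x\}$ | $\{x\}$ | $\{y\}$ | $\{y\}$ | $\{x,y\}$ | $\{x,y\}$ | $\{x,y\}$ |
|---|---|---|---|---|---|---|---|---|
| $a$ | $\mathbf 1$ | $\mathbf 1$ | $x$ | $\mathbf 1$ | $y$ | $\mathbf 1$ | $x$ | $y$ |
| $[\![t]\!]_\sigma$ | 1 | 2 | 4 | 1 | 1 | 2 | 4 | 4 |
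| $c(E,a)$ | 0 | 1 | 1 | 0 | −2 | 1 | 1 | 1 |

The first, third and last columns give the maximal sublevels. Hence
$$\operatorname{repr}(t)=\{\mathcal B(\emptyset,1),\ \mathcal A(\{x\},x,1),\ \mathcal A(\{x,y\},y,1)\}.$$

## 5 Conclusion

The minimal representation of a level is the set of maximal sublevels below it. These sublevels suffice because a level is touched from below wherever it is positive. None can be omitted because each is detected by a test valuation.

The existence argument uses one property of $\operatorname{imax}$: if its value is positive at $\sigma$, it acts as $\max$ at every valuation that keeps the positive variables of $\sigma$ positive. Remark 11 applies the same reasoning to another constructor. It would be interesting to see how far the method extends when the level variables are subject to constraints.

## References

[1] Garrett Birkhoff. Rings of sets. *Duke Mathematical Journal*, 3(3):443–454, 1937.

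[2] Frédéric Blanqui. Encoding type universes without using matching modulo associativity and commutativity. In *FSCD 2022*, LIPIcs 228, pages 24:1–24:14, 2022.

[3] Frédéric Blanqui and Rishikesh Vaishnav. Encoding Lean's type theory in Dedukti. arXiv:2609.24604, 2026.

[4] Mario Carneiro. *The Type Theory of Lean*. Master's thesis, Carnegie Mellon University, 2019.

[5] Guillaume Genestier. Encoding Agda programs using rewriting. In *FSCD 2020*, LIPIcs 167, pages 31:1–31:17, 2020.

[6] Yoan Géran. Encoding impredicative hierarchy of type universes with variables. arXiv:2310.16595, 2023.

[7] Yoan Géran. A canonical form for universe levels in impredicative type theory. In *CSL 2026*, LIPIcs 363, pages 39:1–39:21, 2026.

[8] Vladimir Voevodsky. A universe polymorphic type system. Unfinished manuscript, 2014.
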